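# Robust Optimization Across Data Sets and the Sample Complexity of Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell and Nguyen propose to counter the optimizer's curse by optimizing over several data sets after discarding the most favorable ones. We develop this idea into a rule with optimal worst-case sample size for convex stochastic programs. Let the cost be continuous and convex on a compact convex subset of $\mathbb R^d$. Let $\sigma^2(\varepsilon)$ bound the variance of the cost difference between an $\varepsilon$-optimal decision and a fixed optimal one. Our rule returns an $\varepsilon$-optimal decision with probability $1-\delta$ from

$$O\Big(\big(d+\log(1/\delta)\big)\big(1+\sigma^2(\varepsilon)/\varepsilon^2\big)\Big)$$

i.i.d. observations, and it is tuned with $d$ and $\delta$ only. The bound needs no light tails and contains no Lipschitz constant, diameter or additional logarithm. The rule minimizes order statistics and is not a convex program. For bounded cost differences satisfying a global variance condition, logarithmically many convex conditional value-at-risk (CVaR) problems attain the corresponding rate. We deduce the rate $(d+\log(1/\delta))/n$ from $n$ observations for bounded exp-concave costs, and for the squared Hellinger error in well-specified models with concave log-likelihood.

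*Keywords:* Robust optimization, conditional value-at-risk, stochastic programming, sample complexity, heavy tails

## 1. Introduction

Since Markowitz (1952), portfolios have been chosen by solving optimization problems with estimated inputs. The optimizer exploits the estimation errors, so its solution tends to disappoint out of sample (Michaud (1989), Smith & Winkler (2006)). The same difficulty affects the sample average approximation (SAA) of a general stochastic program (SP).

Mitchell & Nguyen (n.d.) propose a remedy called discrete CVaR (DCVaR) robustness. Each decision is evaluated on $M$ data sets, the best evaluations are discarded, and the average of the others is minimized. Their theory concerns consistency and the optimal value. It leaves open the question that motivates the method: how good is the decision out of sample, and how much data does it need?

For SAA with $d$ decision variables, the textbook answer is a sample size of order

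$$\frac{\sigma^2}{\varepsilon^2}\Big(d\log\frac{LD}{\varepsilon}+\log\frac1\delta\Big). \tag{1}$$

Here the cost is $L$-Lipschitz, the feasible set has diameter $D$, and cost differences are sub-Gaussian with parameter $\sigma$ (Shapiro & Nemirovski (2005), Chapter 5 of Shapiro et al. (2021)). We show that, for convex costs, robust optimization across data sets removes the factor $\log(LD/\varepsilon)$ and the Lipschitz assumption. It also replaces the sub-Gaussian parameter by a standard deviation, which is needed only on the $\varepsilon$-optimal set. In words, if one data set can estimate the optimality gap of each *fixed* near-optimal decision, then $O(d+\log(1/\delta))$ data sets can *find* such a decision.

The mechanism is that discarded data sets act as a validation sample. This is true although the optimizer itself decides which ones to discard.

### 1.1. Literature

One stream of work weakens the assumptions behind (1). Oliveira & Thompson (2017) allow heavier tails under a random Hölder condition. Liu & Tong (2024) avoid metric entropy through assumptions on gradients. Carmon et al. (2023) and Cheng et al. (2026) give sharp or nearly sharp sample sizes for Lipschitz problems. Bounds based on gradients can be independent of $d$, and can then be smaller than ours. Without such assumptions, Feldman (2016) shows that SAA solutions can fail at every sample size for bounded convex costs in the plane.

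A second stream obtains exponential confidence under heavy tails through truncation or medians of means. It includes Audibert & Catoni (2011), Lugosi & Mendelson (2020), Lecué & Lerasle (2020), Depersin (2020) and, for convex SP, Bartl & Mendelson (2022). These analyses use linear structure, assumptions on derivatives, or a complexity bound for the class of costs. The class of all convex costs has no such bound. We use a quantile version of the min-max estimator of Lecué & Lerasle (2020), but only evaluate it on the data to which it was fitted.

A third stream is the scenario approach (Calafiore & Campi (2006), Campi & Garatti (2011)), which is related to sample compression (Littlestone & Warmuth (1986)). Ramponi & Campi (2018) and Arici et al. (2021) apply it to empirical CVaR. It bounds the probability that a new scenario exceeds a computed level. Proposition 1 and Lemma 9 below use its standard argument. We apply that argument to whole data sets, which turns it into a statement about expected costs.

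The step that appears to be new is a centering of the data sets that makes this argument local without knowledge of the scale of the problem. It borrows the refitting and online exchangeability arguments of conformal prediction (Vovk et al. (2005)).

### 1.2. Summary of main contributions

All results concern i.i.d. data and continuous convex costs on a compact convex set.

- We prove the sample size stated in the abstract (Theorem 4), from a guarantee that assumes no moments (Theorem 3). Its variance term is optimal in the worst case (Proposition 5). We do not claim a polynomial running time for this rule.
- For bounded cost differences under a global variance condition, we obtain the corresponding rate from $O(\log n)$ convex DCVaR problems (Theorem 6).
- We derive rates without a $\log n$ factor for bounded exp-concave costs and for well-specified models with concave log-likelihood (Corollaries 7 and 8).
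- For bounded costs, discarding $d+1$ data sets makes the least-norm DCVaR solution uniformly consistent as the data sets grow. Discarding $d-2$ does not (Propositions 1 and 2).

Section 2 studies the original DCVaR problem. Section 3 introduces the centered problem, and Section 4 analyzes it. We conclude in Section 5. The proofs are in the appendices.

### 1.3. Notations

Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and convex, with $d\ge1$. The cost $f(x,\xi)$ is real-valued, measurable in $\xi$, and continuous and convex in $x$. Whenever $F(x)=\mathbb E f(x,\xi)$ appears, we assume that it is finite on $\mathcal X$ and fix a minimizer $x^*$. Define

$$v^*=F(x^*),\qquad \Delta(x)=F(x)-v^*,\qquad \sigma^2(\varepsilon)=\sup_{\Delta(x)\le\varepsilon}\operatorname{Var}\big[f(x,\xi)-f(x^*,\xi)\big].$$

A *data set* consists of $N$ i.i.d. observations. We identify it with its objective $G(x)=\frac1N\sum_{i=1}^N f(x,\xi_i)$. Different data sets are independent, as when one sample is split into blocks. The symbol $G$ without an index denotes a new data set.

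Every $\arg\min$ selects a minimizer of least Euclidean norm, with remaining ties broken lexicographically. For continuous objectives this is a measurable rule.

For $u\in\mathbb R^j$ and $\alpha\in[0,1)$, let $Q_\alpha(u)$ be the $(\lfloor\alpha j\rfloor+1)$-th largest entry of $u$. This is a discrete value-at-risk, and

$$Q_\alpha(u)\le\tau\iff\#\{i:u_i>\tau\}\le\alpha j. \tag{2}$$

The letters $c,C,C_0,C_1$ denote positive universal constants.

## 2. DCVaR robust optimization

### 2.1. Problem setup

Given data sets $G_1,\dots,G_M$ and $1\le k\le M$, the DCVaR robust problem is

$$\hat v=\min_{x\in\mathcal X}\ \max_{|I|=k}\ \frac1k\sum_{m\in I}G_m(x). \tag{3}$$

It is a convex program that discards $r=M-k$ data sets. Denote its solution by $\hat x$.

Proposition 6 of Mitchell & Nguyen (n.d.) states that $\mathbb E\hat v\ge v^*$ whenever $r\ge1$. This needs further hypotheses, and we do not use it. For example, let $f(x,\xi)=x\xi$ on $[-1,1]$, with $\xi$ a random sign. Then $\hat v\le0=v^*$, with strict inequality when all observed signs agree.

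### 2.2. Choice of $k$

The next result shows that all but $d$ of the discarded data sets validate the solution.

**Proposition 1.** *Let $G,G_1,\dots,G_M$ be any i.i.d. random continuous convex functions on $\mathcal X$, and put $\pi(\tau,x)=\mathbb P\{G(x)\le\tau\}$. If $r\ge d+1$, then for every $p\in(0,1)$,*

$$\mathbb P\{\pi(\hat v,\hat x)\le p\}\le\binom{M}{r-d}p^{\,r-d}. \tag{4}$$

*In particular, for data sets with $|f|\le b$, with probability at least $1-\delta$,*

$$F(\hat x)\le\hat v+u\le v^*+2u,\qquad u=b\sqrt{2\log(2M/\delta)/N}.$$

The requirement on $r$ is sharp up to two data sets.

**Proposition 2.** *Let $0\le r\le d-2$. There is $c_r>0$ such that, for every $M>r$ and $N\ge1$, some problem with $|f|\le2$ has the following property. With probability at least $c_r$, every minimizer of (3) satisfies $\Delta(x)\ge1/4$.*

The case $r=0$ is SAA. The construction extends that of Feldman (2016), and no tie-breaking rule avoids it.

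## 3. Centered robust optimization

### 3.1. Problem setup

Problem (3) has two weaknesses. First, one heavy-tailed data set can dominate its objective. We address this by minimizing an order statistic.

Second, it ranks the data sets by their raw costs, whose noise does not vanish near $x^*$. We would prefer to rank them by $G_m(x)-G_m(x^*)$, so we need an estimate $c_m$ of $G_m(x^*)$. The centered functions $G_m-c_m$ must remain conditionally independent, since otherwise the discarded ones validate nothing.

For functions $g_1,\dots,g_j$, define the *pilot solution*

$$\tilde x(g_1,\dots,g_j)=\arg\min_{x\in\mathcal X}\ \max_{y\in\mathcal X}\ Q_\alpha\Big(\big(g_i(x)-g_i(y)\big)_{i\le j}\Big). \tag{5}$$

It is symmetric in its arguments. We will show that its *in-sample* costs are mostly close to those of $x^*$. To estimate $G_m(x^*)$, we therefore add $G_m$ to a separate group of data sets, refit the pilot, and record its cost on $G_m$.

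### 3.2. Algorithm

**Algorithm 1** (Centered robust algorithm). The parameters are $p,\eta>0$ with $2p+11\eta<1$. The inputs are $3M$ data sets $G'_1,\dots,G'_{2M}$ and $G_1,\dots,G_M$. Use $\alpha=p+2\eta$ in (5).

1. Draw $J_1,\dots,J_M$ independently and uniformly from $\{M+1,\dots,2M\}$.
2. For $m=1,\dots,M$, set $c_m=G_m\big(\tilde x(G'_1,\dots,G'_{J_m-1},G_m)\big)$.
3. Return $\displaystyle\hat x=\arg\min_{x\in\mathcal X}Q_{p+5\eta}\Big(\big(G_m(x)-c_m\big)_{m\le M}\Big)$.

The random lengths $J_m$ are used to obtain exponential confidence. For a fixed length, exchangeability alone gives accuracy only on average over the pilot data (compare Bian & Barber (2023)).

## 4. Finite-sample analysis

### 4.1. A guarantee without moments

Suppose that some unknown decision is rarely beaten by more than $t$ by any fixed competitor. Algorithm 1 then finds a decision that is rarely more than $2t$ worse than it.

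**Theorem 3.** *Let the inputs of Algorithm 1 be i.i.d. copies of a random continuous convex function $G$ on $\mathcal X$, and let $M\ge(d+1)/\eta$. Suppose that $x^\circ\in\mathcal X$ and $t\ge0$ satisfy*

$$\mathbb P\{G(x)<G(x^\circ)-t\}\le p\qquad\text{for each }x\in\mathcal X. \tag{6}$$

*Then, with probability at least $1-\big[\binom{2M+1}{d+2}+5\big]e^{-2\eta^2M}$,*

$$\mathbb P\{G(\hat x)>G(x^\circ)+2t\mid\hat x\}\le2p+11\eta. \tag{7}$$

Condition (6) concerns one $x$ at a time, and the algorithm knows neither $x^\circ$ nor $t$.

From now on we take

$$p=\tfrac1{10},\qquad\eta=\tfrac1{40},\qquad M=\big\lceil C_0\big(d+\log(1/\delta)\big)\big\rceil,\qquad N=\lfloor n/(3M)\rfloor, \tag{8}$$

where $\delta\in(0,1)$ and $n\ge3M$ is the total number of observations. Since $\binom{2M+1}{d+2}\le(3eM/(d+2))^{d+2}$, the failure probability is at most $\delta$ for a large enough $C_0$. The right side of (7) is then less than $1/2$.

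### 4.2. Optimality gap

The following is our main result.

**Theorem 4.** *Run Algorithm 1 with (8). Let $\varepsilon>0$ satisfy*

$$\mathbb P\{G(x)-G(x^*)\le\Delta(x)-\varepsilon/3\}\le\tfrac1{10}\qquad\text{for each $x$ with }\Delta(x)\le\varepsilon. \tag{9}$$

*Then $F(\hat x)\le v^*+\varepsilon$ with probability at least $1-\delta$. In particular, this conclusion holds whenever*

$$n\ge C\Big(d+\log\frac1\delta\Big)\Big(1+\frac{\sigma^2(\varepsilon)}{\varepsilon^2}\Big). \tag{10}$$

Outside the $\varepsilon$-optimal set the variance may be infinite. The algorithm does not use $\varepsilon$ or $\sigma$, so it adapts to the problem. If $\sigma(\varepsilon)\le\sigma$ for all $\varepsilon$, the gap is $O(\sigma\sqrt{M/n})$. If $\sigma^2(\varepsilon)\le b\varepsilon$ for all $\varepsilon$, it is $O(bM/n)$.

A standard testing argument shows that the variance term in (10) cannot be reduced.

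**Proposition 5.** *Let $\varepsilon,\sigma>0$ and $0<\delta\le1/4$. Suppose that a rule using $n$ observations is $\varepsilon$-optimal with probability at least $1-\delta$ for every problem in $\mathbb R^d$ with $\sigma(\varepsilon)\le\sigma$. Then $n\ge c\,(d+\log(1/\delta))\,\sigma^2/\varepsilon^2$.*

### 4.3. A variant that solves only convex programs

Under a global variance condition, we can center at the previous iterate and use (3) directly. The stages grow geometrically, as in the epoch method of Hazan & Kale (2014).

**Algorithm 2** (Restarted DCVaR algorithm). The inputs are $x_{\rm init}\in\mathcal X$, an integer $M\ge2d$, and $n\ge M$ observations. Set $z=x_{\rm init}$. For $l=\lfloor\log_4(n/M)\rfloor,\dots,1$, in decreasing order:

1. Form $M_l=2^lM$ data sets of size $N_l=\lfloor n/(4^lM)\rfloor$ from unused observations.
2. Replace $z$ by the solution of (3) for the functions $G_m(\cdot)-G_m(z)$, with $k=M_l/2$.

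Return $z$. At most $\sum_{l\ge1} n2^{-l}=n$ observations are used.

**Theorem 6.** *Suppose that, for some $b>0$ and $\theta\in[0,1]$, we have $\Delta(x_{\rm init})\le b$ and*

$$\operatorname{Var}[f(x,\xi)-f(x^*,\xi)]\le b^{2-\theta}\Delta(x)^\theta\qquad\text{for all }x\in\mathcal X,$$

*where $0^0=1$. With probability at least $1-2/M$, the output of Algorithm 2 satisfies*

$$\Delta(z)\le Cb\,(M/n)^{1/(2-\theta)}.$$

*If also $|f(x,\xi)-f(x^*,\xi)|\le b$ for all $x$ and $\xi$, the probability is at least $1-e^{-M}$.*

The algorithm uses neither $b$ nor $\theta$.

### 4.4. Applications

A cost is $a$-exp-concave if $e^{-af(\cdot,\xi)}$ is concave. The cost of log-optimal investment is an example.

**Corollary 7.** *Let $f$ be $a$-exp-concave with $a>0$, and let $|f(x,\xi)-f(y,\xi)|\le B$ for all $x,y,\xi$. Run Algorithm 2 with $M=2d+\lceil\log(1/\delta)\rceil\le n$. With probability at least $1-\delta$,*

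$$\Delta(z)\le C\max\{B,1/a\}\,\frac{d+\log(1/\delta)}n.$$

Koren & Levy (2015) obtain the order $d/n$ in expectation for smooth costs. Mehta (2017) obtains $(d\log n+\log(1/\delta))/n$ for Lipschitz costs. Puchkin & Zhivotovskiy (2023) remove the logarithm for a class of costs that depend on a linear prediction. Corollary 7 needs none of these structures.

For the second application, write $h^2(q,q')=1-\int\sqrt{qq'}$ for the squared Hellinger distance.

**Corollary 8.** *Let $\{q_x:x\in\mathcal X\}$ be positive probability densities such that $\log q_x(\xi)$ is continuous and concave in $x$. Suppose that the data have density $q_{x^\circ}$ for some $x^\circ\in\mathcal X$. Run Algorithm 1 with (8) and $f=-\log q_x$. With probability at least $1-\delta$,*

$$h^2(q_{\hat x},q_{x^\circ})\le C\,\frac{d+\log(1/\delta)}n.$$

This covers well-specified logistic and Poisson regression under any covariate distribution, with a constant that does not depend on the size of $\mathcal X$. The general VC-type bounds of Baraud et al. (2017) also allow misspecification, but carry a logarithmic factor. For noiseless linear classification, Bousquet et al. (2020) remove the analogous factor by compression.

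## 5. Conclusions

Discarding favorable data sets creates a validation sample inside a convex optimization problem. Combined with in-sample centering, it gives a sample size that depends only on the dimension, the confidence level and a local variance.

The constants have not been optimized and are large. The data sets must be independent: for bootstrap data sets, the guarantees would refer to the resampling distribution and not to the population. We have not treated expectation constraints. We also do not know whether Theorem 4, in its full generality, can be attained in polynomial time.

## References

Arici, G., Campi, M. C., Carè, A., Dalai, M., & Ramponi, F. A. (2021). A theory of the risk for empirical CVaR with application to portfolio selection. *Journal of Systems Science and Complexity*, 34.

Audibert, J.-Y., & Catoni, O. (2011). Robust linear least squares regression. *Annals of Statistics*, 39.

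Baraud, Y., Birgé, L., & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.

Bartl, D., & Mendelson, S. (2022). On Monte-Carlo methods in convex stochastic optimization. *Annals of Applied Probability*, 32.

Bian, M., & Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.

Calafiore, G. C., & Campi, M. C. (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51.

Campi, M. C., & Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148.

Carmon, D., Livni, R., & Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

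Cheng, H., Zheng, Y., Molinaro, M., & Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. Preprint.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.

Hazan, E., & Kale, S. (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15.

Koren, T., & Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.

Lecué, G., & Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

Liu, H., & Tong, J. (2024). Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.

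Lugosi, G., & Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance*, 7.

Mehta, N. (2017). Fast rates with high probability in exp-concave statistical learning. *AISTATS*.

Michaud, R. O. (1989). The Markowitz optimization enigma: is 'optimized' optimal? *Financial Analysts Journal*, 45.

Mitchell, D., & Nguyen, P. A. (n.d.). Conditional value-at-risk robust optimization. Preprint.

Oliveira, R. I., & Thompson, P. (2017). Sample average approximation with heavier tails I. arXiv:1705.00822.

Puchkin, N., & Zhivotovskiy, N. (2023). Exploring local norms in exp-concave statistical learning. *COLT*.

Ramponi, F. A., & Campi, M. C. (2018). Expected shortfall: heuristics and certificates. *European Journal of Operational Research*, 267.

Shapiro, A., Dentcheva, D., & Ruszczyński, A. (2021). *Lectures on Stochastic Programming* (3rd ed.). SIAM.

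Shapiro, A., & Nemirovski, A. (2005). On complexity of stochastic programming problems. In *Continuous Optimization*. Springer.

Smith, J. E., & Winkler, R. L. (2006). The optimizer's curse. *Management Science*, 52.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## Appendix A. Proof of Proposition 1.

For $B\subseteq\{1,\dots,M\}$ with $|B|\ge k$, let $\Phi_B(x)$ be the average of the $k$ largest values $G_m(x)$ with $m\in B$. Let $v_B$ and $x_B$ be its minimum and its least-norm minimizer. Write $\Phi$ for the objective of (3), so that $\Phi_B\le\Phi$. We first show that $(v_B,x_B)=(\hat v,\hat x)$ for some $B$ of size $k+d$.

Suppose for now that the $G_m$ are convex and differentiable on $\mathbb R^d$. Fix $\lambda>0$, and let $z$ minimize $\Phi+\lambda\|\cdot\|^2$ on $\mathcal X$. Put $\mathcal Y=\{y\in[0,1]^M:\sum_m y_m=k\}$. The minimax theorem gives $y\in\mathcal Y$ such that $\sum_m y_mG_m(z)=k\Phi(z)$ and $z$ minimizes $\frac1k\sum_m y_mG_m+\lambda\|\cdot\|^2$ on $\mathcal X$.

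Consider the linear program

$$\max\Big\{\sum_m y'_mG_m(z):\ y'\in\mathcal Y,\ \sum_m(y'_m-y_m)\nabla G_m(z)=0\Big\}.$$

Its value is $k\Phi(z)$. It has $d+1$ equality constraints, so an optimal vertex $y'$ has at most $d+1$ fractional entries. If it has any, at most $k-1$ entries equal one. Hence its support lies in a set $B$ of size $k+d$.

The first-order condition at $z$ is unchanged when $y$ is replaced by $y'$. Since $\frac1k\sum_m y'_mG_m\le\Phi_B\le\Phi$, it follows that

$$\min_{\mathcal X}\big(\Phi_B+\lambda\|\cdot\|^2\big)=\min_{\mathcal X}\big(\Phi+\lambda\|\cdot\|^2\big). \tag{A.1}$$

For general $G_m$, apply this to their Moreau envelopes. These are convex and differentiable, and converge uniformly on $\mathcal X$ by Dini's theorem. Along a subsequence $B$ is constant, so (A.1) passes to the limit.

Next choose a sequence $\lambda\downarrow0$ along which $B$ is constant. By (A.1) and $\Phi_B\le\Phi$, the two regularized problems have the same unique minimizer. As $\lambda\downarrow0$, it converges to both $x_B$ and $\hat x$. Also $v_B=\hat v$, which proves the claim.

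For this $B$, every $m\notin B$ satisfies $G_m(x_B)\le v_B$. Otherwise exchanging $m$ for the smallest of the $k$ selected values would give $\Phi(\hat x)>\hat v$.

Now fix $B$ and condition on $(G_m)_{m\in B}$. These $r-d$ inequalities hold with probability $\pi(v_B,x_B)^{r-d}$. A union bound over $B$ proves (4).

For the last assertion, let $p=\delta/(2M)$. By Hoeffding's inequality, $F(x)>\tau+u$ implies $\pi(\tau,x)\le p$. So (4) gives $\mathbb P\{F(\hat x)>\hat v+u\}\le(Mp)^{r-d}\le\delta/2$. Also $\hat v\le\max_mG_m(x^*)\le v^*+u$ except with probability $\delta/2$. ∎

## Appendix B. Proof of Proposition 2.

We build a problem whose solution encodes the whole sample. Let $n=MN$, and take

$$\mathcal X=\{(s,y):s^2\le y\le1\}\times\Big\{u\in\mathbb R_+^{r+1}:\sum_iu_i=1\Big\}.$$

This set has dimension $r+2$, so it embeds affinely in $\mathbb R^d$. For $a\in[0,1/2]$, the affine function

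$$\ell_a(s,y)=y-2as+a^2=(y-s^2)+(s-a)^2$$

takes values in $[0,3]$ and vanishes only at $(a,a^2)$.

Put $D=(r+1)kN$ and $a_j=(D+1)^{-j}$ for $1\le j\le2n$. Let $T$ be the set of numbers $D^{-1}\sum_j\nu_ja_j$, where the $\nu_j$ are nonnegative integers with sum $D$. By uniqueness of expansions in base $D+1$, each $a\in T$ determines its digits $\nu_j(a)$. Let $\omega\le1$ be the least squared distance between distinct points of $T$, and define the convex function

$$\psi_j(s,y)=\max_{a\in T:\ \nu_j(a)=0}\big(1-\ell_a(s,y)/\omega\big)_+.$$

Then $0\le\psi_j\le1$ and $\psi_j(0,1)=0$. For $a\in T$ we have $\psi_j(a,a^2)=\mathbf 1\{\nu_j(a)=0\}$.

An observation has a uniform label $j\in\{1,\dots,2n\}$. Independently, it carries at most one mark, and each mark $i\in\{1,\dots,r+1\}$ has probability $1/(2(r+1)n)$. Put $\rho=1/(5(r+1)N)$. The cost is $\psi_j+\rho\ell_{a_j}$, plus $u_i-2$ if the mark is $i$. Thus $|f|\le2$.

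Consider the event that every mark occurs exactly once, and that the marks lie in distinct data sets. Its probability is

$$\frac{M(M-1)\cdots(M-r)}{(2(r+1)M)^{r+1}}\Big(1-\frac1{2n}\Big)^{n-r-1}\ge\tfrac12\big(2(r+1)^2\big)^{-(r+1)}=:c_r.$$

On this event, give weight $w_m=1/(r+1)$ to the marked data sets and weight $w_m=1$ to the others. The weights sum to $k$, so $\Psi=\frac1k\sum_mw_mG_m\le\Phi$.

Let $\bar a$ be the corresponding weighted average of the observed $a_j$. Then $\bar a\in T$, and $\nu_j(\bar a)>0$ exactly for the observed labels. Up to a constant, $\Psi$ is $\rho\ell_{\bar a}$ plus a nonnegative function that vanishes at $(\bar a,\bar a^2)$, and it does not depend on $u$. So $\Psi$ is minimized exactly when $(s,y)=(\bar a,\bar a^2)$.

At this point, let $\lambda_i\in[0,3\rho]$ be the average of $\rho\ell_{a_j}$ over the data set with mark $i$. Let $\bar\lambda$ be the mean of the $\lambda_i$. The choice $u_i=\frac1{r+1}+N(\bar\lambda-\lambda_i)$ is feasible. It gives all marked data sets the same negative value, while the unmarked ones are nonnegative. Hence $\Phi=\Psi$ there, and every minimizer of $\Phi$ has $(s,y)=(\bar a,\bar a^2)$.

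At least half of the labels are unobserved. Therefore

$$F(\bar a,\bar a^2,u)-F(0,1,u)\ge\tfrac12-\tfrac54\rho\ge\tfrac14.\qquad∎$$

## Appendix C. Proof of Theorem 3.

We first prove the form of the scenario bound that we need.

**Lemma 9.** *Let $H,H_1,\dots,H_j$ be i.i.d. random continuous convex functions on $\mathcal X$, with $d+1\le\eta j$ and $\eta<1$. For nonempty $I\subseteq\{1,\dots,j\}$, let $\tau_I$ and $z_I$ be the minimum and the least-norm minimizer of $\max_{i\in I}H_i$. Put $\pi(\tau,x)=\mathbb P\{H(x)\le\tau\}$. With probability at least $1-\binom j{d+1}e^{-2\eta^2j}$,*

$$\pi(\tau_I,z_I)\ge|I|/j-2\eta\qquad\text{for all nonempty }I.$$

*Proof.* The inequality is trivial when $|I|\le d+1$. For larger $I$, consider the epigraphs of the $H_i$, $i\in I$, together with the convex set

$$\Lambda=\{(\tau,x)\in\mathbb R\times\mathcal X:\ \tau<\tau_I,\ \text{or }\tau=\tau_I\text{ and }\|x\|<\|z_I\|\}.$$

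These convex subsets of $\mathbb R^{d+1}$ have empty intersection. By Helly's theorem, some $d+2$ of them have empty intersection. One of these must be $\Lambda$, because all the epigraphs contain $(\tau_I,z_I)$. Hence $(\tau_I,z_I)=(\tau_B,z_B)$ for some $B\subset I$ with $|B|=d+1$.

Fix a set $B$ of this size and condition on $(H_i)_{i\in B}$. The number of $i\notin B$ with $H_i(z_B)\le\tau_B$ is binomial. By Hoeffding's inequality, it exceeds $j\pi(\tau_B,z_B)+\eta j$ with probability at most $e^{-2\eta^2j}$. Outside the union of these events, every $I$ with $|I|>d+1$ satisfies $|I|-(d+1)\le j\pi(\tau_I,z_I)+\eta j$. ∎

**Step 1: the pilot is accurate in sample.** Call a tuple $(g_1,\dots,g_j)$ *regular* if

$$\#\{i:g_i(y)<g_i(x^\circ)-t\}\le\alpha j\qquad\text{for every }y\in\mathcal X.$$

For a regular tuple, (2) shows that the objective in (5) is at most $t$ at $x^\circ$. It is therefore at most $t$ at the pilot $\tilde x$. Taking $y=x^\circ$ in (5), and $y=\tilde x$ in the definition of regularity, gives

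$$\#\{i:\pm(g_i(\tilde x)-g_i(x^\circ))>t\}\le\alpha j\qquad\text{for each choice of sign}. \tag{C.1}$$

For $M<j\le2M$, let $E_j$ be the event that $(G'_1,\dots,G'_j)$ is regular. Apply Lemma 9 to $H_i=G'_i-G'_i(x^\circ)$. If $E_j$ fails, some $I$ with $|I|>\alpha j$ has $\tau_I<-t$. By (6),

$$\pi(\tau_I,z_I)\le p<|I|/j-2\eta.$$

Hence $\mathbb P(E_j^c)\le\binom j{d+1}e^{-2\eta^2M}$.

**Step 2: the centering is accurate for a new data set.** Let $\mathcal A=\sigma(G'_1,\dots,G'_{2M})$. For a new independent pair $(G,J)$, let $\hat c$ be the centering computed as in Algorithm 1. Fix a sign, and for $M<j\le2M$ put

$$Y_j=\mathbf 1\Big\{\pm\Big(G'_j\big(\tilde x(G'_1,\dots,G'_j)\big)-G'_j(x^\circ)\Big)>t\Big\},\qquad\bar Y_j=\mathbb E[Y_j\mid G'_1,\dots,G'_{j-1}].$$

Since $G$ is independent of $\mathcal A$ and has the law of $G'_j$,

$$\mathbb P\{\pm(\hat c-G(x^\circ))>t\mid\mathcal A\}=\frac1M\sum_{j=M+1}^{2M}\bar Y_j.$$

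We use the Azuma–Hoeffding inequality twice, for increments whose conditional range has length one. In forward time it gives $\sum_j\bar Y_j\le\sum_jY_j+\eta M$, except with probability $e^{-2\eta^2M}$.

For reverse time, let $\mathcal S_j\subseteq\mathcal A$ consist of the events that are invariant under permutations of $G'_1,\dots,G'_j$. These $\sigma$-fields decrease in $j$. The pilot and the definition of regularity are symmetric, so $Y_j\mathbf 1_{E_j}$ is $\mathcal S_{j-1}$-measurable. Averaging over permutations and using (C.1) gives

$$\mathbb E[Y_j\mathbf 1_{E_j}\mid\mathcal S_j]\le\alpha.$$

Running from $j=2M$ down to $j=M+1$, we obtain $\sum_jY_j\mathbf 1_{E_j}\le(\alpha+\eta)M$, except with probability $e^{-2\eta^2M}$.

Thus, on $\bigcap_jE_j$ and outside an event of probability $4e^{-2\eta^2M}$,

$$\mathbb P\{\pm(\hat c-G(x^\circ))>t\mid\mathcal A\}\le p+4\eta\qquad\text{for both signs}. \tag{C.2}$$

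**Step 3: the output is validated.** Condition on a realization of the pilot data that satisfies (C.2). The functions $R_m=G_m-c_m$ are then i.i.d., continuous and convex. Put $\gamma=p+5\eta$, and let $\hat\tau$ be the optimal value in the last step of Algorithm 1.

By (C.2), each $R_m(x^\circ)$ exceeds $t$ with probability at most $p+4\eta$. Hoeffding's inequality and (2) give $\hat\tau\le t$, except with probability $e^{-2\eta^2M}$.

The objective can be written as

$$Q_\gamma\big((R_m(x))_m\big)=\min_{|I|=M-\lfloor\gamma M\rfloor}\ \max_{m\in I}R_m(x).$$

Choose $I$ attaining this minimum at $\hat x$. Then $\max_{m\in I}R_m$ has minimum $\hat\tau$, and each of its minimizers also minimizes the objective. By the least-norm rule, $(\hat\tau,\hat x)=(\tau_I,z_I)$.

Apply Lemma 9 to the $R_m$. Except with probability $\binom M{d+1}e^{-2\eta^2M}$, a new pair $(G,J)$ satisfies $G(\hat x)-\hat c>\hat\tau$ with conditional probability at most $\gamma+2\eta=p+7\eta$.

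When $\hat\tau\le t$, the inequality $G(\hat x)>G(x^\circ)+2t$ forces either $G(\hat x)-\hat c>\hat\tau$ or $\hat c-G(x^\circ)>t$. Together with (C.2), this proves (7). The total failure probability is at most

$$\Big[\sum_{j=M}^{2M}\binom j{d+1}+5\Big]e^{-2\eta^2M}\le\Big[\binom{2M+1}{d+2}+5\Big]e^{-2\eta^2M}.\qquad∎$$

## Appendix D. Proof of Theorem 4.

Put $H=G-G(x^*)$ and $t=\varepsilon/3$. If $\Delta(x)\le\varepsilon$, then (9) and $\Delta(x)\ge0$ give $\mathbb P\{H(x)<-t\}\le1/10$.

Suppose that $\Delta(x)>\varepsilon$. On a segment, the absolute value of a convex function is at most three times the largest of its absolute values at the endpoints and the midpoint. By dominated convergence, $F$ is continuous on $[x^*,x]$. So there is $y=x^*+\lambda(x-x^*)$, with $0<\lambda<1$, such that $\Delta(y)=\varepsilon$.

Convexity gives $H(y)\le\lambda H(x)$. By (9),

$$\mathbb P\{H(x)\le2t\}\le\mathbb P\{H(y)\le2t\}=\mathbb P\{H(y)\le\Delta(y)-\varepsilon/3\}\le\tfrac1{10}. \tag{D.1}$$

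Thus (6) holds for every $x$, with $x^\circ=x^*$. By Theorem 3, with probability at least $1-\delta$ we have $\mathbb P\{H(\hat x)\le2t\mid\hat x\}>1/2$. By (D.1), this is impossible if $\Delta(\hat x)>\varepsilon$.

Finally, (10) with a suitable $C$ gives $N\ge\max\{1,81\sigma^2(\varepsilon)/\varepsilon^2\}$. Then $\operatorname{Var}H(x)\le\varepsilon^2/81$ whenever $\Delta(x)\le\varepsilon$. Cantelli's inequality, $\mathbb P\{Z\le\mathbb EZ-u\}\le\operatorname{Var}Z/(\operatorname{Var}Z+u^2)$ for $u>0$, yields (9). ∎

## Appendix E. Proof of Proposition 5.

Let $\mathcal X$ be the Euclidean unit ball and $f(x,\xi)=-x^\top\xi$. Let $\xi\sim\mathcal N(32\varepsilon u,\sigma^2I)$ for a unit vector $u$. Then $x^*=u$, and every $\varepsilon$-optimal $x$ has $\|x-u\|\le1/4$. In particular, $\sigma(\varepsilon)\le\sigma$.

Take $K\ge\max\{2,e^{cd}\}$ unit vectors with pairwise distances greater than $1/2$. Let $P_u$ be the joint law of the sample and the output, and let $A_u$ be the event that the output is within $1/4$ of $u$. These events are disjoint, and $P_u(A_u)\ge1-\delta$.

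Fix $u_0$. Some $u\ne u_0$ has $P_{u_0}(A_u)\le\delta/(K-1)$. The data processing inequality gives

$$\frac{n(64\varepsilon)^2}{2\sigma^2}\ge\mathrm{KL}(P_u\|P_{u_0})\ge\frac34\log\frac{K-1}\delta-\log2\ge\frac14\log\frac{K-1}\delta.$$

The last logarithm is at least $\log K+\frac12\log(1/\delta)$. ∎

## Appendix F. Proof of Theorem 6.

Consider a stage with $M'\ge4d$ data sets of size $N$, and condition on the earlier stages. Let $z_0$ be its input, $z_1$ its output and $\hat v$ its optimal value. Define

$$\Delta_i=\Delta(z_i),\qquad\varepsilon_N=bN^{-1/(2-\theta)},\qquad s(x)=\varepsilon_N^{1-\theta/2}\Delta(x)^{\theta/2},\qquad s_i=s(z_i).$$

For fixed $x$, the variable $R_m(x)=G_m(x)-G_m(z_0)$ has mean $\Delta(x)-\Delta_0$. Its standard deviation is at most $s(x)+s_0$.

Apply (4) with $p=1/901$. Since $r-d\ge M'/4$, its right side is at most $2^{M'}901^{-M'/4}\le e^{-M'}$. By Cantelli's inequality, except with this probability,

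$$\Delta_1-\Delta_0\le\hat v+30(s_0+s_1). \tag{F.1}$$

The variables $D_m=R_m(x^*)+\Delta_0$ are i.i.d. and centered, with variance at most $s_0^2$. Evaluating the objective at $x^*$ gives

$$\hat v\le-\Delta_0+\frac2{M'}\sum_m|D_m|. \tag{F.2}$$

By Chebyshev's inequality, $\frac1{M'}\sum_m|D_m|\le2s_0$ except with probability $1/M'$.

In the bounded case, put $w=s_0+2b/N$. Each $D_m/w$ is a sum of $N$ independent centered terms bounded by one. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{\pm D_m/w}\le e$, so $\mathbb Ee^{|D_m|/w}\le e^2$. Hence $\frac1{M'}\sum_m|D_m|\le3w$ except with probability $e^{-M'}$.

Since $b/N\le\varepsilon_N$, in either case (F.1) and (F.2) give

$$\Delta_1\le36s_0+30s_1+12\varepsilon_N.$$

Let $A=\max\{\Delta_0,\Delta_1\}$. If $A\ge\varepsilon_N$, the right side is at most $78\sqrt{A\varepsilon_N}$, because $\theta\le1$. With $C_1=312^2$, this is at most $A/4$ whenever $A\ge C_1\varepsilon_N$. Therefore

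$$\Delta_1\le\max\{\Delta_0/4,\ C_1\varepsilon_N\}. \tag{F.3}$$

Let $\bar\varepsilon=b(M/n)^{1/(2-\theta)}$ and $L=\lfloor\log_4(n/M)\rfloor$. Initially $\Delta\le b\le4^{L+1}\bar\varepsilon$. Also $\varepsilon_{N_l}\le2\cdot4^l\bar\varepsilon$. By (F.3) and induction, $\Delta\le2C_14^l\bar\varepsilon$ after stage $l$. The output thus satisfies $\Delta\le8C_1\bar\varepsilon$, and this also holds if $L=0$.

The total failure probability is at most $\sum_{l\ge1}(e^{-M_l}+1/M_l)\le2/M$. In the bounded case it is at most $2\sum_{l\ge1}e^{-M_l}\le e^{-M}$. ∎

## Appendix G. Proofs of Corollaries 7 and 8.

*Corollary 7.* Exp-concavity is preserved when $a$ decreases, so replace $a$ by $\min\{a,1/B\}$. Put $Z=f(x,\xi)-f(x^*,\xi)$. Concavity of $e^{-af}$ gives

$$f\Big(\frac{x+x^*}2,\xi\Big)-f(x^*,\xi)\le\frac Z2-\frac1a\log\cosh\frac{aZ}2\le\frac Z2-\frac{aZ^2}{16}.$$

The last step uses $\log\cosh u\ge u^2/4$ for $|u|\le1$. The left side has nonnegative expectation, so $\mathbb EZ^2\le8\Delta(x)/a$. The bounded case of Theorem 6 applies with $\theta=1$ and $b=8/a\ge B$. ∎

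*Corollary 8.* Put $H=G-G(x^\circ)$. For each $x$, the likelihood ratio $e^{-NH(x)}$ has mean one. By Markov's inequality, (6) holds with $t=(\log10)/N$. On the event of Theorem 3,

$$\big(1-h^2(q_{\hat x},q_{x^\circ})\big)^N=\mathbb E\big[e^{-NH(\hat x)/2}\mid\hat x\big]\ge\tfrac12e^{-Nt}=\tfrac1{20}.$$

Hence $h^2(q_{\hat x},q_{x^\circ})\le(\log20)/N\le18M/n$. ∎
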